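# Beyond Known Networks: The Sample Complexity of Asymmetric Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the Asymmetric Shapley Values (ASV) take a Bayesian network as input, but its probability tables are usually estimated from data. We ask how much data is needed, and whether ASV needs less than SHAP. On Naive Bayes networks with $n$ features, ASV can be estimated within $\varepsilon$ from $\Theta(1/\varepsilon^2)$ samples, for any classifier, while SHAP needs $\Theta(n/\varepsilon^2)$. For general networks of bounded in-degree, the minimax sample complexity is $\Theta(\log n+(k+1)/\varepsilon^2)$. Here $k$ bounds the number of features that the causal graph allows to be simultaneously revealed ahead of one of their parents in the network. These rates assume a positivity condition, and we also determine their optimal dependence on it and on the confidence. The optimal estimator simply fits the tables by counting. Finally, on every rooted directed tree, the large-sample minimax squared error of SHAP at a random entity is proportional to the maximum number of children of a node.

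## Más allá de las redes conocidas: complejidad muestral de los valores de Shapley asimétricos

**Resumen.** Estudiamos cuántos datos se necesitan para estimar ASV cuando se desconocen las tablas de la red bayesiana. Bajo una condición de positividad, en redes Naive Bayes con $n$ variables ASV requiere $\Theta(1/\varepsilon^2)$ muestras y SHAP requiere $\Theta(n/\varepsilon^2)$. Determinamos además la complejidad muestral minimax en redes de grado de entrada acotado, y el error minimax de SHAP, para muestras grandes, en cada árbol dirigido.

## 1 Introduction

Feature attribution methods explain a prediction by dividing it among the input features. SHAP (Lundberg & Lee, 2017) reveals the features in a random order and credits each one with the change it causes in the expected prediction. The Asymmetric Shapley Values of Frye et al. (2019) use only the orders that agree with a causal graph.

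Companeetz et al. (2026) showed that this restriction has computational advantages. Under Naive Bayes distributions, exact SHAP is intractable even for a model that returns a single feature (Van den Broeck et al., 2022). In contrast, when the network is also the causal graph, exact ASV is as easy as SHAP with independent features. This separation concerns exact computation, since on these networks both scores can be approximated by sampling. It also assumes that the tables of the network are known.

In applications the dependence between features is estimated (see, e.g., van de Wiel et al., 2026), and no amount of computation removes the resulting error. We therefore ask: *how many samples determine the ASV, and are they fewer than those needed for SHAP?*

Known results do not settle this. Learning a whole network of known structure takes a number of samples at least linear in the number $n$ of features (Canonne et al., 2017; see also Dasgupta, 1997). The bounds for learning an interventional distribution also grow linearly in $n$ (Bhattacharyya et al., 2020). For a single query, Van Allen et al. (2008) obtain the asymptotic variance in a fixed network, which does not cover samples much smaller than the network. Recent work on global Shapley importance gives semiparametric inference (Gnasso, 2026) and an impossibility result for unrestricted input distributions (*When does learning to predict imply learning to explain?*, 2026). To our knowledge, the sample complexities of ASV and SHAP have not been compared.

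We prove an unconditional separation on the same Naive Bayes networks: the sample complexity of ASV is independent of $n$, and that of SHAP is linear in $n$. We then find the minimax sample complexity for general networks and causal graphs, with bounds that match in every parameter for bounded in-degree. Finally, we show that the separation persists for typical entities, and we quantify it on every rooted directed tree.

Our main tool is a hypercontractive inequality for a network fitted by counting. Its proof follows the scheme of Bonami (1970) and Borell (1982), adapted to tables whose sample sizes are random and dependent. We also use the array representation of Billingsley (1961), moment matching (see Wu & Yang, 2016), and the telescoping argument behind the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). For independent features, the estimator is a product-form estimator in the sense of Kuntz et al. (2022).

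## 2 Definitions

Let $X$ be a set of $n$ features. An *entity* is a vector $e\in\{0,1\}^X$, and a *classifier* is any function $M:\{0,1\}^X\to\{0,1\}$.

A Bayesian network on a DAG $G$ over $X$ describes a random entity $Y$. Writing $p(v)$ for the parents of $v$ in $G$, its parameters are
$$\theta_{v,u}=\Pr[Y_v=1\mid Y_{p(v)}=u],$$
and there are $s=\sum_v2^{|p(v)|}$ of them. We write $\theta_v(1\mid u)=\theta_{v,u}$ and $\theta_v(0\mid u)=1-\theta_{v,u}$, so that $\Pr[Y=y]=\prod_v\theta_v(y_v\mid y_{p(v)})$. In a *Naive Bayes* graph, one root is the only parent of every other node.

The characteristic function is $\nu(S)=\mathbb E[M(Y)\mid Y_S=e_S]$. Given a causal DAG $C$ over $X$, the ASV of a feature $x$ is
$$\phi(x)=\frac1{|topos(C)|}\sum_{\pi\in topos(C)}\big[\nu(\pi_{<x}\cup\{x\})-\nu(\pi_{<x})\big],\tag{1}$$
where $topos(C)$ is the set of topological orderings of $C$ and $\pi_{<x}$ is the set of features preceding $x$ in $\pi$. The choice $C=G$ is the one emphasized by Companeetz et al. The edgeless graph, written $C=\emptyset$, gives SHAP.

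The graphs are known and the parameters are not. An estimator receives $m$ independent samples of $Y$, which are also independent of $M$ and $e$. Nothing can be learned about a table entry that never occurs, so we make a positivity assumption.

**Definition 1 (Positivity and sample complexity).** A network is *$\alpha$-positive* if $\Pr[Y_v=a,\,Y_{p(v)}=u]\ge\alpha$ for all $v,u,a$. The *sample complexity* $m^*(G,C)$ is the least $m$ with the following property: for all $M,e,x$, some estimator is within $\varepsilon$ of $\phi(x)$ with probability at least $1-\delta$ on every $\alpha$-positive network on $G$.

Positivity is a local condition. The event $Y_S=e_S$ is typically exponentially unlikely and absent from the data. In statements about $m^*$ we assume $n\ge3$ and $0<\alpha,\varepsilon,\delta\le2^{-9}$. Hidden constants are absolute unless we say that a parameter is fixed.

Call $v\in S$ *exposed in $S$* if some parent of $v$ in $G$ lies outside $S$, and let $S^\circ$ be the set of features of $S$ that are not exposed. The factors belonging to $S^\circ$ cancel when conditioning. Thus, with $E_a=\{y:y_S=e_S,\ M(y)=a\}$,
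$$\nu(S)=\frac{W_\theta(E_1)}{W_\theta(E_0\cup E_1)},\qquad W_\theta(E)=\sum_{y\in E}\ \prod_{v\notin S^\circ}\theta_v(y_v\mid y_{p(v)}).\tag{2}$$

Let $\hat\theta_{v,u}$ be the frequency of $Y_v=1$ among the samples with $Y_{p(v)}=u$, or $1/2$ if there are none. The *plug-in estimators* $\hat\nu$ and $\hat\phi$ are obtained by using $\hat\theta$ in Eqs. (1) and (2), with $0/0=0$.

## 3 Theoretical Results

All proofs are in the Appendix.

### 3.1 A statistical separation between ASV and SHAP

We begin with the networks on which the computational separation is known.

**Theorem 1.** *Let $G$ be the Naive Bayes graph on $n$ features. The sample complexities of ASV and SHAP are, respectively,*
$$m^*(G,G)=\Theta\!\left(\frac{\ln(1/\delta)}{\alpha\varepsilon^2}\right),\qquad m^*(G,\emptyset)=\Theta\!\left(\frac{n\ln(1/\delta)}{\alpha\varepsilon^2}\right).$$
*The plug-in estimator attains both. The lower bound for SHAP holds at every entity, for the classifier that returns the root.*

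Intuitively, SHAP must infer the root from the leaves, and the errors of about $n$ tables add up in the posterior log-odds. ASV only draws leaves given the root. The classifier then sees each estimation error through a fresh random draw, and this noise keeps the total error small even when the fitted distribution is far from the true one.

### 3.2 Exposure of a causal graph

To extend the result we measure how much backward inference a causal graph requires.

**Definition 2 (Exposure).** The *exposure* $k(G,C)$ is the largest number of exposed features in a prefix of a topological ordering of $C$.

We always have $k(G,G)=0$. If $C$ is obtained by deleting $k$ edges from $G$, then $k(G,C)\le k$. For SHAP on Naive Bayes the exposure is $n-1$. Given $k\ge0$, put
$$K=\min\{n,\ 1+k\ln(1/\alpha)\}.$$

**Proposition 1.** *Consider an $\alpha$-positive network on any DAG $G$, and let $k(G,C)\le k$. For all $M,e,x$ and $\varepsilon>0$,*
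$$\Pr\big[|\hat\phi(x)-\phi(x)|>\varepsilon\big]\le2\exp\!\left(-\frac{\alpha m\varepsilon^2}{2^{15}K}\right)+3s\exp\!\left(-\frac{\alpha m}{64}\right).$$
*The same bound holds for $|\hat\nu(S)-\nu(S)|$ whenever $S$ has at most $k$ exposed features. If $k=0$, the last term can be replaced by $s'\exp(-\alpha m/4)$, where $s'\le s$ is the number of distinct events $\{Y_{p(v)}=u\}$ with $p(v)\ne\emptyset$.*

Since $M$ is arbitrary, the statement about $\nu$ covers every conditional probability query to a fitted network. The next theorem shows that the resulting sample size cannot be improved.

**Theorem 2.** *If $k(G,C)\le k$, the plug-in estimator achieves*
$$m^*(G,C)=O\!\left(\frac1\alpha\Big(\ln s+\frac{K\ln(1/\delta)}{\varepsilon^2}\Big)\right).$$
*Conversely, for all $n,k,\alpha,\varepsilon,\delta$ there are DAGs $G$ and $C$ on $n$ features, with in-degree at most $2$ and $k(G,C)\le k$, such that*
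$$m^*(G,C)=\Omega\!\left(\frac1\alpha\Big(\ln n+\frac{K\ln(1/\delta)}{\varepsilon^2}\Big)\right).$$
*For $k=0$ one can take $C=G$.*

For bounded in-degree $\ln s=O(\ln n)$, so the bounds match. If moreover $C=G$, a union bound gives all $n$ attributions from $O(\ln(n/\delta)/(\alpha\varepsilon^2))$ samples. For fixed $\alpha,\varepsilon,\delta$, this is exponentially fewer than are needed to learn the network.

When $C=G$ the estimate is also easy to approximate. The denominator in Eq. (2) equals one, and the numerator is the mean of $M$ when the features outside $S$ are drawn in topological order. Together with the sampler of Bubley and Dyer (1999), this implements the approximation scheme of Companeetz et al. on every DAG, using polynomial time and polynomially many evaluations of $M$.

### 3.3 Random entities on directed trees

The previous lower bounds fix the entity before choosing the network, and Theorem 2 also chooses the graph. We now draw the entity from the network itself and consider an arbitrary rooted directed tree. Mean squared errors are taken over both the samples and the entity.

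**Theorem 3.** *Let $G$ be a rooted directed tree on $n$ features in which the maximum number of children is $\Delta\ge1$.*

1. *For every $\alpha$-positive network, classifier and feature, the plug-in estimator of SHAP has mean squared error $O\big(\Delta/(\alpha m)+n^2/(\alpha m)^2\big)$.*
2. *Let $x$ have $\Delta$ children, let $M(y)=y_x$, and let $m\ge\Delta$. Every estimator of the SHAP score of $x$ has mean squared error $\Omega(\Delta/m)$ on some $\frac18$-positive network on $G$.*

Thus, for fixed $\alpha\le1/8$ and $m\ge n^2/\Delta$, the minimax error of SHAP is $\Theta(\Delta/m)$ on every directed tree. In the same range, integrating Proposition 1 bounds the error of ASV with $C=G$ by $O(1/m)$.

## 4 Conclusions and open questions

Ordering the features causally saves data as well as computation. When the network is its own causal graph, ASV can be estimated long before the distribution can be learned. In the worst case, and for fixed positivity and confidence, each exposed feature costs $\Theta(1/\varepsilon^2)$ further samples.

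Our results assume that the graph is correct and that the tables are fitted on data not used to train the classifier. Removing either assumption is open. It would also be interesting to determine the error of SHAP on a given tree when $m<n^2/\Delta$, and to extend Theorem 3 to polytrees.

## A Appendix

The upper bounds share a coupling and a lemma, which we present first.

**The coupling.** Number the parameters $j=1,\dots,s$ feature by feature, following a topological ordering of $G$. For $j=(v,u)$ let $\rho_j=\Pr[Y_{p(v)}=u]$ and $\tau_j=\theta_j(1-\theta_j)$. Positivity gives $\rho_j\ge2\alpha$ and $\rho_j\tau_j\ge\alpha/2$. Put $h=\alpha m/4$.

Give each $j$ an infinite stack of Bernoulli$(\theta_j)$ bits, all independent, and let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ stacks. Generate the data one feature at a time: a sample in which the parents of $v$ have value $u$ takes the next unused bit of stack $(v,u)$. This produces $m$ independent samples of $Y$. The number $m_j$ of bits used from stack $j$ is Binomial$(m,\rho_j)$ and is $\mathcal F_{j-1}$-measurable.

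Let $\tilde\theta_j$ be the mean of the first $\tilde m_j=\max\{m_j,\lceil m\rho_j/2\rceil\}$ bits of stack $j$. We write $\tilde\nu$ and $\tilde\phi$ for the quantities computed from $\tilde\theta$. Chernoff's bound gives $\Pr[m_j<m\rho_j/2]\le\exp(-m\rho_j/8)\le\exp(-h)$. Hence
$$\Pr[\tilde\theta\ne\hat\theta]\le s'\exp(-h).\tag{3}$$

Let $z_j=(\tilde\theta_j-\theta_j)/\tau_j$, and let $\mathbb E_j$ denote expectation given $\mathcal F_{j-1}$. Since $\tilde m_j\tau_j\ge h$, and $\exp(t)\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E_jz_j=0,\qquad\mathbb E_jz_j^2\le1/h,\qquad\mathbb E_j\exp(\lambda z_j)\le\exp(\lambda^2/h)\quad\text{for }|\lambda|\le h.\tag{4}$$
Let $B_j=\{|z_j|\le1/2\}$ and $B=\bigcap_jB_j$. On $B_j$ we have $0<\tilde\theta_j<1$. Taking $\lambda=\pm h/4$ in Eq. (4) gives
$$\Pr[\text{not }B]\le2s\exp(-h/16).\tag{5}$$

For $f:\{0,1\}^s\to\mathbb R_{\ge0}$, let $\|f\|_q=(\mathbb Ef(\xi)^q)^{1/q}$, where the bits $\xi_j$ are independent Bernoulli$(\theta_j)$. Let $\tilde f$ be the mean of $f$ under independent Bernoulli$(\tilde\theta_j)$ bits. It is a random variable depending on the stacks.

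**Lemma 1.** *Let $1\le r\le h/128$ and $\eta=64r/h$. For every nonzero $f\ge0$,*
$$\mathbb E[\tilde f^{\,r}]\le\|f\|_{1+\eta}^r,\qquad\mathbb E[\tilde f^{\,-r}\mathbf 1_B]\le\|f\|_{1-\eta}^{-r}.$$

*Proof.* We first show that if $|d|\le1$ and $1+dz_j$ is always nonnegative, then
$$\mathbb E_j(1+dz_j)^r\le\exp(r^2d^2/h),\qquad\mathbb E_j[(1+dz_j)^{-r}\mathbf 1_{B_j}]\le\exp(32r^2d^2/h).\tag{6}$$
The first bound follows from $1+t\le\exp(t)$ and Eq. (4). For the second, Taylor's theorem gives, for $|t|\le1/2$,
$$(1+t)^{-r}\le1-rt+4r^2t^2\exp(2r|t|)\le1-rt+2(\cosh(4rt)-1).$$
Here we used $\cosh(4a)-1=8\sinh^2a\cosh^2a\ge2a^2\exp(2|a|)$. The right-hand side is positive for every real $t$, so we may drop the indicator when taking its expectation at $t=dz_j$. By Eq. (4), the result is at most $2\exp(16r^2d^2/h)-1\le\exp(32r^2d^2/h)$.

Next, consider a function $g$ of the single bit $\xi_j$, scaled so that $\|g\|_1=1$. Put $d=\theta_jg(1)-\theta_j=\tau_j(g(1)-g(0))$. Then $|d|\le1$, $\tilde g=1+dz_j$, and $\|g\|_q^q=\psi(\theta_j+d)$, where
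$$\psi(t)=t^q\theta_j^{1-q}+(1-t)^q(1-\theta_j)^{1-q}.$$
We have $\psi(\theta_j)=1$, $\psi'(\theta_j)=0$ and
$$\psi''(t)=q(q-1)\left[\frac1t\Big(\frac t{\theta_j}\Big)^{q-1}+\frac1{1-t}\Big(\frac{1-t}{1-\theta_j}\Big)^{q-1}\right].$$
The bracket is at least $1$, because one of the two powers is at least $1$. So $\|g\|_q^q\ge1+q\eta d^2/2$ for $q=1+\eta$, and $\|g\|_q^q\le1-q\eta d^2/2$ for $q=1-\eta$. It follows that
$$\|g\|_{1+\eta}\ge\exp(\eta d^2/4),\qquad\|g\|_{1-\eta}\le\exp(-\eta d^2/2).$$
Together with Eq. (6), this yields
$$\mathbb E_j\tilde g^{\,r}\le\|g\|_{1+\eta}^r,\qquad\mathbb E_j[\tilde g^{\,-r}\mathbf 1_{B_j}]\le\|g\|_{1-\eta}^{-r}.\tag{7}$$
These bounds remain valid when $g$ is $\mathcal F_{j-1}$-measurable.

Finally, we prove the lemma by induction on $j$ for functions of the first $j$ bits, with $B_1\cap\dots\cap B_j$ in place of $B$. The case $j=0$ is trivial. Let $q=1\pm\eta$. Let $g(a)$ be the mean of $f(\xi_{<j},a)$ under the parameters $\tilde\theta_{<j}$, and let $f'(\xi_{<j})=\|f(\xi_{<j},\cdot)\|_q$. Then $\tilde f=\tilde g$ and $\|f'\|_q=\|f\|_q$, and $g$ is nonzero on $B_1\cap\dots\cap B_{j-1}$. Minkowski's inequality gives $\|g\|_q\le\widetilde{f'}$ for $q>1$, and its reverse form gives $\|g\|_q\ge\widetilde{f'}$ for $q<1$. Apply Eq. (7) to $g$, and then the induction hypothesis to $f'$. ∎

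**Proof (of Proposition 1).** Let $r=\varepsilon h/(1024K)$, so that the first term of the claimed bound is $2\exp(-r\varepsilon/8)$. The claim is trivial unless $\varepsilon\le2$ and $r\ge1$, and in that case Lemma 1 applies.

Fix a set $S$ with at most $k$ exposed features. For $\xi\in\{0,1\}^s$ define an entity $y(\xi)$ in topological order, by setting $y_v=e_v$ for $v\in S^\circ$ and $y_v=\xi_{(v,y_{p(v)})}$ otherwise. For $E\subseteq E_0\cup E_1$, let $f_E(\xi)$ be the indicator of $y(\xi)\in E$. Then $\|f_E\|_q=W_\theta(E)^{1/q}$ and $\tilde f_E=W_{\tilde\theta}(E)$.

For nonempty $E$ put $R_E=W_{\tilde\theta}(E)/W_\theta(E)$. We bound both $\mathbb E R_E^r$ and $\mathbb E[R_E^{-r}\mathbf 1_B]$ in two ways.

- By Lemma 1 and $\eta\le1/2$, both are at most $W_\theta(E)^{-2r\eta}=\exp\big(128r^2\ln(1/W_\theta(E))/h\big)$.
- The ratio $R_E$ is a fixed convex combination of products of at most $n$ factors with distinct indices $j$. Each factor is $\tilde\theta_j/\theta_j=1+(1-\theta_j)z_j$ or $(1-\tilde\theta_j)/(1-\theta_j)=1-\theta_jz_j$. By Jensen's inequality and successive conditioning in Eq. (6), both moments are at most $\exp(32nr^2/h)$.

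Consequently, if $W_\theta(E)\ge\alpha^k/2$, then
$$\mathbb E[\exp(r|\ln R_E|)\mathbf 1_B]\le2\exp(128Kr^2/h).$$

In $W_\theta(E_0\cup E_1)$, each exposed feature contributes a factor of at least $\alpha$, and the products of the remaining factors sum to one. Hence $W_\theta(E_0\cup E_1)\ge\alpha^k$, and $W_\theta(E_a)\ge\alpha^k/2$ for some $a$. Since $|t-t'|\le|\ln t-\ln t'|$ on $(0,1]$, on the event $B$ we have
$$|\tilde\nu(S)-\nu(S)|\le|\ln R_{E_a}|+|\ln R_{E_0\cup E_1}|.$$
By convexity,
$$\mathbb E\big[\exp(r|\tilde\nu(S)-\nu(S)|/2)\mathbf 1_B\big]\le2\exp(128Kr^2/h).\tag{8}$$

By Eq. (1), $|\tilde\phi(x)-\phi(x)|/4$ is at most a convex combination of terms $|\tilde\nu(S)-\nu(S)|/2$, where each $S$ is a prefix of an ordering of $C$. Jensen's and Markov's inequalities give
$$\Pr[|\tilde\phi(x)-\phi(x)|>\varepsilon,\ B]\le2\exp(-r\varepsilon/4+128Kr^2/h)=2\exp(-r\varepsilon/8).$$
The same bound follows from Eq. (8) for a single $\nu(S)$. Adding Eqs. (3) and (5) proves the general statement.

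If $k=0$, we show that Eq. (8) holds without $\mathbf 1_B$, so that Eq. (5) is not needed. In this case $W(E_0)+W(E_1)=1$ for every parameter vector. The function $g_a=(1+f_{E_a})/2$ takes values in $[1/2,1]$, so
$$\|g_a\|_{1+\eta}\le\|g_a\|_1^{1/(1+\eta)}\le2^\eta\|g_a\|_1.$$
For whichever $a$ satisfies $\tilde g_a\ge\|g_a\|_1$, we have
$$|\tilde\nu(S)-\nu(S)|/2=\tilde g_a-\|g_a\|_1\le\ln(\tilde g_a/\|g_a\|_1).$$
Summing the first inequality of Lemma 1 over $a\in\{0,1\}$ bounds the expectation by $2\cdot2^{r\eta}\le2\exp(128r^2/h)$. ∎

**Proof (of Theorem 2).** The upper bound follows from Proposition 1.

For the lower bound we use the two-point method (Tsybakov, 2009, Theorem 2.2). If the scores under distributions $P$ and $P'$ differ by more than $2\varepsilon$, an estimator that succeeds with probability $1-\delta$ on both requires
$$m\,\mathrm{KL}(P'\|P)\ge\ln(1/(4\delta)).\tag{9}$$
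For two networks on the same graph, the chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P'\|P)\le\sum_j\rho'_j(\theta'_j-\theta_j)^2/\tau_j.\tag{10}$$
It suffices to obtain each of the two terms of the theorem on some instance. Throughout, $e$ is the all-ones entity, and unused features are isolated fair bits.

*Step 1: the second term for $k=0$.* Let $G=C$ have the single edge $x\to v$, and let $M(y)=y_v$. Set $\Pr[Y_x=1]=4\alpha$ and $\Pr[Y_v=1\mid Y_x]=(1+\gamma Y_x)/2$. Then $\phi(x)=(1-4\alpha)\gamma/2$. The choices $\gamma=0$ and $\gamma=16\varepsilon$ give scores more than $2\varepsilon$ apart and divergence $O(\alpha\varepsilon^2)$. Eq. (9) gives $m=\Omega(\ln(1/\delta)/(\alpha\varepsilon^2))$.

*Step 2: the second term for $k\ge1$.* Replacing $k$ by $\min\{k,n-2\}$ changes $K$ by at most a constant factor, so assume $k\le n-2$. Let $\ell\ge1$ be the largest integer with $k(2\ell-1)\le n-2$ and $16^\ell\le1/(4\alpha)$. By maximality, $k\ell=\Omega(K)$.

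Start from an edge $w\to x$, giving probability $2\alpha$ to each of the values $11$, $10$ and $01$ of $(Y_w,Y_x)$. Attach $k$ copies of the following gadget.

- There are $\ell$ children $b_1,\dots,b_\ell$ of $x$. Each equals $1$ with probability $(1+\gamma Y_x)/2$, where $0\le\gamma\le1/2$.
- Put $a_1=b_1$. For $2\le t\le\ell$, a new feature $a_t$ has parents $a_{t-1}$ and $b_t$, and equals $1$ with probability $4^{-\ell}+Y_{a_{t-1}}Y_{b_t}/2$.

Call $a_\ell$ the *output* of the gadget. The network is $\alpha$-positive. Indeed, each value of $(Y_x,Y_{b_t})$ has probability at least $4\alpha/4$. By considering only the event $Y_x=0$, each value of $(Y_{a_{t-1}},Y_{b_t},Y_{a_t})$ has probability at least $\frac12\cdot4^{-\ell}\cdot\frac12\cdot4^{-\ell}\ge\alpha$.

Given $Y_x=1$, an output equals $1$ with probability
$$o(\gamma)=4^{-\ell}\sum_{i=0}^{\ell-2}\Big(\frac{1+\gamma}4\Big)^i+2\Big(\frac{1+\gamma}4\Big)^\ell.$$
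Given $Y_x=0$, the probability is $o(0)\le4\cdot4^{-\ell}$. As $o(\gamma)-o(0)\ge2\ell\gamma\,4^{-\ell}$, the likelihood ratio is at least $1+\ell\gamma/2$.

Take $M(y)=y_x$, and compare $\gamma=0$ with $\gamma=256\varepsilon/(k\ell)$. Suppose that $S$ consists of $w$ and at least $k/2$ outputs. These features are independent given $Y_x$. The posterior odds of $Y_x=1$ are therefore $1$ in the first network, and at least $1+k\ell\gamma/4=1+64\varepsilon$ in the second. Thus
$$\nu_\gamma(S)-\nu_0(S)\ge\frac{64\varepsilon}{2(2+64\varepsilon)}>8\varepsilon.\tag{11}$$

Let $C$ be the directed path that lists $w$, the outputs, $x$, and then the other features in an order consistent with $G$. Only outputs can be exposed, so $k(G,C)\le k$. We have $\phi(x)=1-\nu(S)$, where $S$ consists of $w$ and all outputs, so the two scores differ by more than $2\varepsilon$. By Eq. (10), the divergence is at most $4\alpha k\ell\gamma^2=O(\alpha\varepsilon^2/(k\ell))$. Eq. (9) gives $m=\Omega(K\ln(1/\delta)/(\alpha\varepsilon^2))$.

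*Step 3: the term $(\ln n)/\alpha$.* Let $T=\lfloor n/3\rfloor$. We may assume $T\ge6400$, as otherwise the second term dominates up to a constant. Let $L\ge1$ be the largest integer with $100\cdot64^L\le T$, so that $L=\Theta(\ln n)$.

The graph $G=C$ consists of a path $u_1\to d_1\to u_2\to\dots\to u_T\to d_T=x$ and of features $v_1,\dots,v_T$, where $v_t$ has parents $u_t$ and $x$. The features on the path are independent. Each $d_t$ is fair, and $\Pr[Y_{u_t}=1]=\beta_t\in[8\alpha,16\alpha]$. The feature $v_t$ equals $1$ with probability $1/2+\sigma_tY_{u_t}/4$, where $\sigma_t=\pm1$. All these networks are $\alpha$-positive.

Let $M(y)=1$ when $y_x=1$ and more than half of the $y_{v_t}$ equal $1$. Then $\phi(x)=q/2$, where $q$ is the probability of such a majority given that all $Y_{u_t}=1$.

For $0\le i\le L$ define
$$c_i=8\alpha(1+i/L),\qquad\mu_i=\frac{(-1)^i}Z\binom Li\frac L{L+i},$$
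where $Z\le2^L$ is chosen so that $\sum_i|\mu_i|=1$. An $L$-th finite difference annihilates polynomials of degree less than $L$, so $\sum_i\mu_ic_i^j=0$ for $1\le j\le L$. On the other hand,
$$D:=\sum_i\mu_i=\frac LZ\int_0^1t^{L-1}(1-t)^L\,dt=\frac1{Z\binom{2L}L}\ge8^{-L}.$$
Define two priors $\Pi_+$ and $\Pi_-$ on networks. Independently for each $t$, draw $i$ with probability $|\mu_i|$ and set $(\beta_t,\sigma_t)=(c_i,\pm\operatorname{sign}\mu_i)$.

The mean of $q$ under $\Pi_\pm$ is the probability of a majority among $T$ independent bits of mean $1/2\pm D/4$. Since $\exp(-TD^2/8)<10^{-3}$, Hoeffding's and Markov's inequalities show that $q\ge0.9$ under $\Pi_+$, and $q\le0.1$ under $\Pi_-$, each with probability at least $0.99$. A successful estimator therefore forces the two laws of the data to have total variation distance greater than $1/2$.

Consider the samples of one pair $(u_t,v_t)$. Given the column of $u_t$, the column of $v_t$ has a law $Q_\sigma$ that depends on the parameters only through $\sigma=\sigma_t$. Moreover, $Q_+=Q_-$ if the first column has no ones. For a first column with $b$ ones, the difference between the two mixtures is $\sum_i\mu_ic_i^b(1-c_i)^{m-b}(Q_+-Q_-)$. Expanding in powers of $c_i$, the total variation distance for this pair is at most
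$$\sum_{b\ge1}\binom mb\Big|\sum_i\mu_ic_i^b(1-c_i)^{m-b}\Big|\le\sum_{j>L}\binom mj2^j(16\alpha)^j\le\sum_{j>L}\Big(\frac{100\alpha m}L\Big)^j.$$
If $\alpha m\le10^{-9}L$, this is at most $10^{-7L}$. The pairs are independent under each prior, and the other columns carry no information. The total distance is then at most $6400\cdot64^L\cdot10^{-7L}<1/2$, a contradiction. Hence $m=\Omega((\ln n)/\alpha)$. ∎

**Proof (of Theorem 1).** The upper bounds follow from Proposition 1, with $k=0$ and $s'=2$ for ASV, and with $K\le n$ and $s\le2n$ for SHAP. The lower bound for ASV is Step 1 above, with the unused features made into leaves whose tables ignore the root.

For SHAP, take the two distributions of Step 2 with $k=n-2$ and $\ell=1$. After reversing the edge $w\to x$, both are $\alpha$-positive Naive Bayes networks with root $x$. For every $S\not\ni x$ we have $\nu_\gamma(S)\ge\nu_0(S)$, and $\nu(S\cup\{x\})=1$ in both networks.

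In a uniform permutation, the number $t$ of outputs before $x$ is uniform on $\{0,\dots,k\}$. Given $t$, the feature $w$ precedes $x$ with probability $(t+1)/(k+2)$. So Eq. (11) applies to $\pi_{<x}$ with probability at least $1/4$, and the two SHAP scores differ by more than $2\varepsilon$. Eq. (9) gives the bound.

Any other entity is handled by renaming the values of the features. This either preserves $M$ or replaces it by $1-M$, which only changes the sign of the score. ∎

**Proof (of Theorem 3).** *Part 1.* We may assume $h\ge n$, since errors are at most $2$. By Eq. (3), replacing $\hat\theta$ by $\tilde\theta$ costs $O(n\exp(-h))=O(n^2/h^2)$.

We first linearize the error. For $j=(v,u)$ let $g_j(y)=\mathbf 1[y_{p(v)}=u]\,(y_v-\theta_j)$. The ratio between the probabilities of $y$ under $\tilde\theta$ and $\theta$ is
$$R(y)=\prod_j(1+z_jg_j(y))=1+R'(y)+R''(y),\qquad R'=\sum_jz_jg_j.$$
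Here $R''=\sum_j(R_{<j}-1)z_jg_j$, where $R_{<j}$ is the product of the first $j-1$ factors. For fixed $y$, only $n$ of the $g_j(y)$ are nonzero. So Eq. (4) gives $\mathbb E(R_{<j}(y)-1)^2\le(1+1/h)^n-1\le2n/h$. Orthogonality of martingale differences then gives $\mathbb ER''(y)^2\le2n^2/h^2$.

Fix $S$ and $e$, and let $Q$ be the law of $Y$ given $Y_S=e_S$. Whenever $\mathbb E_QR>0$,
$$\tilde\nu(S)-\nu(S)=\operatorname{Cov}_Q(M,R)/\mathbb E_QR.$$
Since $|g_j|\le1$ and $\sum_j(\mathbb E_Qg_j)^2\le n$, Eq. (4) and a Chernoff bound give $\Pr[\mathbb E_QR'<-1/4]\le\exp(-h/(64n))$. Markov's inequality gives $\Pr[\mathbb E_QR''<-1/4]\le32n^2/h^2$. So $\mathbb E_QR\ge1/2$ except with probability $O(n^2/h^2)$. Using the orthogonality of the $z_j$, we obtain
$$\mathbb E(\tilde\nu(S)-\nu(S))^2\le\frac8h\sum_j\operatorname{Cov}_Q(M,g_j)^2+O(n^2/h^2).\tag{12}$$

We now average over the entity. Write $M_A=\mathbb E[M(Y)\mid Y_A]$ and $V(A)=\mathbb EM_A^2\in[0,1]$. For $A\subseteq A'$ we have $V(A')-V(A)=\mathbb E(M_{A'}-M_A)^2$.

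For a feature $v$, put $H=M_{S\cup p(v)\cup\{v\}}-M_S$. Then $\operatorname{Cov}_Q(M,g_{v,u})=\mathbb E_Q[Hg_{v,u}]$. The functions $g_{v,u}$ are bounded by $1$ and have disjoint supports, so $\sum_u\operatorname{Cov}_Q(M,g_{v,u})^2\le\mathbb E_QH^2$. The mean of this bound over $e$ is
$$\big[V(S\cup p(v)\cup\{v\})-V(S\cup p(v))\big]+\big[V(S\cup p(v))-V(S)\big].\tag{13}$$

We claim that the first brackets sum to at most $1$ over $v$. Let $A$ be the set of features preceding $v$ in a fixed topological ordering of $G$, and put
$$D=M_{S\cup p(v)\cup\{v\}}-M_{S\cup p(v)},\qquad D'=M_{S\cup A\cup\{v\}}-M_{S\cup A}.$$
In a directed tree, the subtree of $v$ is independent of the remaining features given $Y_{p(v)}$. Hence $Y_v$ is independent of $Y_A$ given $Y_{S\cup p(v)}$, and so $\mathbb E[D\mid Y_{S\cup A}]=0$. It follows that $\mathbb E[DD']=\mathbb E[DM]=\mathbb ED^2$. By Cauchy–Schwarz,
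$$\mathbb ED^2\le\mathbb ED'^2=V(S\cup A\cup\{v\})-V(S\cup A).$$
These differences telescope, which proves the claim.

The second brackets in Eq. (13) sum to at most $\Delta I(S)$, where $I(S)=\sum_{v\notin S}[V(S\cup\{v\})-V(S)]$. Let $\pi$ be a uniform permutation, and let $S=\pi_{<x}\cup U$, where $U$ is $\emptyset$ or $\{x\}$. Let $a_t$ be the mean of $V(S)$ given $|\pi_{<x}|=t$. This sequence is nondecreasing and lies in $[0,1]$. Bounding the term $v=x$ by $1$, we get
$$\mathbb E_\pi I(S)\le1+\frac1n\sum_{t=0}^{n-2}(n-1-t)(a_{t+1}-a_t)\le2.$$
So the sum in Eq. (12) has mean at most $1+2\Delta$ over $e$ and $\pi$. Applying Jensen's inequality to Eq. (1) proves Part 1.

*Part 2.* Let $v_1,\dots,v_\Delta$ be the children of $x$, and put $\gamma=1/(4\sqrt m)$. For $\sigma\in\{\pm1\}^\Delta$, set $\Pr[Y_{v_i}=1\mid Y_x]=(1+\gamma\sigma_iY_x)/2$, and let all other parameters be $1/2$. These networks are $\frac18$-positive.

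With probability $1/2$ we have $e_x=0$, and then the other coordinates of $e$ are uniform for every $\sigma$. We condition on this event and put $\chi_i=2e_{v_i}-1$. Then
$$-\phi(x)=\mathbb E_\pi\frac{L_\pi}{1+L_\pi},\qquad L_\pi=\prod_{i:\,v_i\in\pi_{<x}}(1+\gamma\sigma_i\chi_i).$$
Fix $i$, and let $L'$ be this product with the index $i$ omitted. Averaging over $\chi_i$ gives $\mathbb E_e[-\phi(x)\chi_i]=\sigma_i\kappa$, where
$$\kappa=\mathbb E_{\pi,e}\left[\mathbf 1[v_i\in\pi_{<x}]\,\frac{\gamma L'}{(1+L')^2-\gamma^2L'^2}\right]$$
depends on neither $i$ nor $\sigma$. For each $\pi$, the variable $L'$ has mean $1$ and variance at most $(1+\gamma^2)^\Delta-1\le1/8$. So $L'\in[1/2,3/2]$ with probability at least $1/2$, and in that case $L'/(1+L')^2\ge2/9$. Hence $\kappa\ge\gamma/18$.

Given any estimator $\varphi$, let $c_i=\mathbb E_e[-\varphi\chi_i]$. This is a function of the samples and of the estimator's internal randomness. By Bessel's inequality, the unconditional mean squared error is at least $\frac12\sum_i\mathbb E(c_i-\sigma_i\kappa)^2$.

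We finish with Assouad's argument. By Eq. (10), flipping $\sigma_i$ changes the law of the samples by a divergence of at most $2m\gamma^2/(1-\gamma^2)<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$ we therefore have $c_i\sigma_i\le0$ with probability at least $1/4$. The mean squared error, averaged over $\sigma$, is thus at least $\Delta\kappa^2/8=\Omega(\Delta/m)$. ∎
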